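\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\Q{{\mathbb{Q}}}
\def\R{{\mathbb{R}}}
\def\M{{\mathcal{M}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A dichotomy for Borel costs]{Kantorovich's dual problem for families of marginals: a dichotomy for bounded Borel costs in Polish spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bachir proved that the Kantorovich dual problem remains solvable when its objective is an infimum over an arbitrary family of separable marginals, provided that the cost is bounded and equicontinuous in each variable. We determine how far the condition on the cost can be weakened in Polish spaces. For a bounded Borel cost, Borel solutions exist for every family if and only if the cost has no Cantor diagonal, a configuration modelled on the discrete metric of the Cantor set. From any Cantor diagonal we construct two compact convex sets of marginals with no Borel solution. For bounded costs of the first Baire class, the same condition is equivalent to Monge-Kantorovich duality for all convex families, and to the Borel measurability of all $c$-transforms. Both of these equivalences fail in the second Baire class.
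\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $X$ and $Y$ be nonempty Polish spaces and let $c:X\times Y\to\R$ be a bounded Borel function. We write $\mathcal P(X)$ for the Borel probability measures on $X$, with the weak topology, and $\mu(\phi)$ for $\int\phi\,d\mu$. The primal problem of Kantorovich is
$$
{\bf (KP)}\qquad v_{\min}(\mu,\nu):=\inf\Big\{\int_{X\times Y}c\,d\gamma:\ \gamma\in\Pi(\mu,\nu)\Big\},
$$
where $\Pi(\mu,\nu)$ consists of the probabilities with marginals $\mu$ and $\nu$. A pair of bounded functions $(\phi,\psi)$ is \emph{admissible} if $\phi\oplus\psi\le c$, that is, if $\phi(x)+\psi(y)\le c(x,y)$ for all $x,y$. Let $F(c)$ be the set of admissible pairs of Borel functions. To a nonempty family $\M\subseteq\mathcal P(X)\times\mathcal P(Y)$ we attach the general dual problem
$$
{\bf (GDP)}\qquad v_{\max}(\M):=\sup_{F(c)}R_\M,\qquad R_\M(\phi,\psi):=\inf_{(\mu,\nu)\in\M}\big(\mu(\phi)+\nu(\psi)\big).
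$$

When $\M$ is a single pair, this is the usual dual problem. It then has a solution for every bounded Borel cost, and its value is that of {\bf (KP)}; see H. G. Kellerer \cite{Kel} and M. Beiglb\"ock and W. Schachermayer \cite{BS}. Arbitrary families were considered by M. Bachir \cite[Corollary 1]{Ba}. He assumes that $c$ has the property $(H)$: the families $\{c(\cdot,y):y\in Y\}$ and $\{c(x,\cdot):x\in X\}$ are equicontinuous. He obtains a continuous solution for every family of separable Baire probabilities, even in completely regular spaces. Under $(H)$, every admissible pair lies below a continuous one, so in Polish spaces his problem has the same value as ours.

Related problems without a dominating measure have been treated in two ways. One is to assume the existence of a medial limit, which is not provable in ZFC, and to accept universally measurable solutions, as M. Nutz does for superreplication \cite{Nu}. The other is to restrict the family or to enlarge the problem. For the cost $1_{\{x\ne y\}}$, where {\bf (GDP)} is the search for a minimax test, this is the route of L. Le Cam \cite{LC} and of M. Larsson, A. Ramdas and J. Ruf \cite{LRR}.

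\medskip
\paragraph{\bf The aim} We look for the exact class of costs for which Bachir's existence theorem holds with Borel potentials, with no restriction on the family and no additional axiom. There turns out to be a single obstruction. Call a Cantor set $D\subseteq X\times Y$ a \emph{Cantor diagonal} of $c$ if, for some reals $r<s$,
\begin{equation}\label{diag}
c(x,y)\le r\quad\text{and}\quad c(x,y')\ge s\qquad\text{for all distinct }(x,y),(x',y')\in D.
\end{equation}
We say that $c$ has the property $(S)$ if it has no Cantor diagonal. We prove the following.

$1.$ If $c$ has the property $(S)$, then {\bf (GDP)} has a Borel solution for every family $\M$ (Theorem \ref{select} and Corollary \ref{exist}).

$2.$ For every bounded Borel cost without $(S)$, there are compact convex sets $\mathcal A$ and $\mathcal B$ of marginals such that {\bf (GDP)} has no Borel solution for $\M=\mathcal A\times\mathcal B$. Even the existence of a universally measurable solution for this family is equivalent to that of a medial limit (Theorem \ref{counter}).

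$3.$ If $c$ is of the first Baire class, for instance lower or upper semicontinuous, then $(S)$ is also equivalent to the duality $v_{\max}(\M)=\inf_\M v_{\min}$ for every convex $\M$, and to the Borel measurability of all $c$-transforms (Theorem \ref{dual}). This does not extend to the second Baire class (Example \ref{second}).

$4.$ In the Sorgenfrey spaces, which Bachir uses to illustrate his theory, $(H)$ can be replaced by continuity on $\R^n_\ell\times\R^p_\ell$, with Baire measurable solutions, exactly when $\min(n,p)=1$ (Corollary \ref{sorg}).

Our positive results use the Borel structure of Polish spaces. They do not contain Bachir's theorem for general completely regular spaces.

\medskip
\paragraph{\bf The method and its sources} In \cite{Ba}, compactness comes from the Arzel\`a-Ascoli theorem. We replace it by a selection principle: under $(S)$, every uniformly bounded sequence in $F(c)$ has a subsequence whose upper limits form an admissible pair. The combinatorial idea is Rosenthal's alternative between convergent and independent subsequences \cite{Ro}, in the Ramsey form due to Farahat \cite{Fa}. A dichotomy in the same spirit describes the universal Glivenko-Cantelli classes \cite{vH}.

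In the other direction, two points of a Cantor diagonal are used to fix the optimal value. The remaining points encode linear constraints, which force a solution to be a generalized limit on $\ell^\infty$.

For the duality we first build one potential for each measure, in the manner of Le Cam's generalized tests, and then glue these potentials using $(S)$. The gluing uses a kernel argument of the kind that proves the open coloring theorem for analytic sets \cite{Fe}.

\medskip
Section \ref{S1} collects the tools. Sections \ref{S2} and \ref{S3} prove the two halves of the dichotomy. Section \ref{S4} treats duality, and Section \ref{S5} some special cases.

\section{Reminders and definitions}\label{S1}

A Cantor set is a space homeomorphic to $\{0,1\}^\N$, where $\N=\{0,1,\dots\}$. The coordinates of $e\in X\times Y$ are denoted $x_e,y_e$, and the projections $\pi_X,\pi_Y$. None of our statements is affected by an increasing affine change of the cost, so \emph{we assume in all proofs that $0\le c\le1$}.

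\subsection{Known results}

We shall use the following facts.

{\bf 1. (Silver's theorem)} Let $\mathcal S$ be an analytic family of infinite subsets of $\N$. Every infinite $L\subseteq\N$ contains an infinite $M$ such that either all or none of the infinite subsets of $M$ belong to $\mathcal S$ \cite[29.8]{Kec}.

{\bf 2. (Continuous selection)} Let $Z$ be a Cantor set, $P$ a Polish space, and $W\subseteq Z\times P$ a Borel set which projects onto $Z$. Then $W$ contains the graph of a continuous map defined on a Cantor subset of $Z$. Indeed, the Jankov-von Neumann theorem gives a selection with the Baire property, and its restriction to some dense $G_\delta$ set is continuous \cite[18.1, 21.6, 8.38]{Kec}.

{\bf 3. (Mycielski's theorem)} Let $P$ be a nonempty Polish space without isolated points and let $G\subseteq P\times P$ be comeager. There is a Cantor set $D\subseteq P$ such that $(e,e')\in G$ for all distinct $e,e'\in D$ \cite[19.1]{Kec}.

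{\bf 4. (Zero-one law)} A real Borel function on $\{-1,1\}^\N$ which is invariant under changes of finitely many coordinates is constant on a comeager set \cite[8.47]{Kec}.

{\bf 5. (Kellerer's duality)} For bounded Borel $c$ and all $\mu\in\mathcal P(X)$, $\nu\in\mathcal P(Y)$, we have $v_{\min}(\mu,\nu)=\sup\{\mu(\phi)+\nu(\psi):(\phi,\psi)\in F(c)\}$; see \cite{Kel,BS}. The potentials in these references are only integrable, but the truncation of Lemma \ref{norm} below makes them bounded.

{\bf 6. (Medial limits)} A medial limit is a linear functional $m$ on $\ell^\infty$ such that $\liminf\le m\le\limsup$, the restriction of $m$ to $[-1,1]^\N$ is universally measurable, and
$$\int m(u)\,d\lambda(u)=m\Big(\Big(\int u_n\,d\lambda(u)\Big)_n\Big)\qquad\text{for all }\lambda\in\mathcal P([-1,1]^\N).$$
Medial limits exist under the continuum hypothesis (Mokobodzki, see \cite{Me}), and it is relatively consistent with ZFC that there are none \cite{La}.

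\subsection{The property $(S)$ and admissible pairs}

\begin{definition}
A bounded Borel cost has the property $(S)$ if there are no Cantor set $D\subseteq X\times Y$ and reals $r<s$ satisfying \eqref{diag}.
\end{definition}

The definition is symmetric in $X$ and $Y$. Both projections are injective on a Cantor diagonal, because $x=x'$ or $y=y'$ in \eqref{diag} would give $c(x,y')\le r$.

For bounded, possibly nonmeasurable, functions $\phi$ and $\psi$, the $c$-transforms are
$$\phi^c(y):=\inf_{x\in X}\{c(x,y)-\phi(x)\},\qquad \psi^{\bar c}(x):=\inf_{y\in Y}\{c(x,y)-\psi(y)\}.$$
We call a pair \emph{normalized} if $0\le\phi\le1$ and $-1\le\psi\le0$.

\begin{lemma}\label{norm}
Suppose that $0\le c\le 1$. For each $(\phi,\psi)\in F(c)$ there is a normalized $(\phi',\psi')\in F(c)$ with $\phi\oplus\psi\le\phi'\oplus\psi'$.
\end{lemma}
\begin{proof}
Let $t=\sup\psi$, so that $\phi+t\le1$ and $\psi-t\le0$. The functions $\phi'=\max(\phi+t,0)$ and $\psi'=\max(\psi-t,-1)$ form a normalized pair, and $\phi\oplus\psi\le\phi'\oplus\psi'\le\max(\phi\oplus\psi,0)\le c$.
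\end{proof}

\section{Existence of solutions for {\bf (GDP)}}\label{S2}

We start with a statement about sets.

\begin{lemma}\label{ramsey}
Let $c$ be a bounded Borel cost with the property $(S)$, and let $r<s$. Let $A_n\subseteq X$ and $B_n\subseteq Y$ be Borel sets with $c\ge s$ on $A_n\times B_n$ for all $n$. Call an infinite set $M\subseteq\N$ bad if there is $(x,y)$ with $c(x,y)\le r$ such that both $\{n\in M:x\in A_n\}$ and $\{n\in M:y\in B_n\}$ are infinite. Then every infinite $L\subseteq\N$ has an infinite subset which is not bad.
\end{lemma}
\begin{proof}
Suppose that all infinite subsets of $L$ are bad, and put $E=\{c\le r\}$. Let $\mathcal S$ be the family of sets $\{k_0<k_1<\cdots\}$ for which some $(x,y)\in E$ satisfies $x\in A_{k_{2j}}$ and $y\in B_{k_{2j+1}}$ for all $j$. This family is the projection of a Borel set, so it is analytic. Every bad set contains a member of $\mathcal S$. By Silver's theorem there is $M=\{m_0<m_1<\cdots\}\subseteq L$ all of whose infinite subsets belong to $\mathcal S$.

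Put $n_j=m_{3j+1}$. Given $z\in\{0,1\}^\N$, form a subset of $M$ by taking, for each $j$, the elements $m_{3j+1},m_{3j+2}$ if $z_j=1$, and the elements $m_{3j},m_{3j+1}$ if $z_j=0$. In this subset, $n_j$ has position $2j$ in the first case and $2j+1$ in the second. Hence there is $(x,y)\in E$ such that
\begin{equation}\label{indep}
x\in A_{n_j}\ \text{ whenever } z_j=1,\qquad y\in B_{n_j}\ \text{ whenever } z_j=0.
\end{equation}
These conditions define a Borel set of triples $(z,x,y)$. Consider the Cantor set $Z=\{z:z_{2i+1}=1-z_{2i}\text{ for all }i\}$. By Fact 2, there are a Cantor set $Z_0\subseteq Z$ and a continuous map $z\mapsto(x_z,y_z)$ from $Z_0$ into $E$ satisfying \eqref{indep}.

If $z,w\in Z_0$ are distinct, the definition of $Z$ gives an index $j$ with $z_j=1$ and $w_j=0$. Then $(x_z,y_w)\in A_{n_j}\times B_{n_j}$, so $c(x_z,y_w)\ge s$. In particular the map is injective. Its range is a Cantor diagonal, which contradicts $(S)$.
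\end{proof}

The next theorem takes the place of the Arzel\`a-Ascoli theorem.

\begin{theorem}\label{select}
Let $X,Y$ be Polish spaces and let $c$ be a bounded Borel cost with the property $(S)$. For every uniformly bounded sequence $(\phi_n,\psi_n)$ in $F(c)$ there is an infinite $M\subseteq\N$ such that
$$\Big(\limsup_{n\in M}\phi_n,\ \limsup_{n\in M}\psi_n\Big)\in F(c).$$
\end{theorem}
\begin{proof}
For each rational triple $(a,b,r)$ with $r<a+b$, Lemma \ref{ramsey} applies with $s=a+b$, $A_n=\{\phi_n>a\}$ and $B_n=\{\psi_n>b\}$. An infinite set which is contained, up to finitely many elements, in a set that is not bad is itself not bad. A diagonal argument therefore gives an infinite $M$ which is bad for no triple.

Let $\phi,\psi$ be the upper limits along $M$. They are bounded and Borel. If $\phi(x)+\psi(y)>c(x,y)$ at some point, choose rationals $a<\phi(x)$, $b<\psi(y)$ and $r$ with $c(x,y)\le r<a+b$. Then $(x,y)$ shows that $M$ is bad for $(a,b,r)$, a contradiction.
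\end{proof}

\begin{corollary}\label{exist}
Under the assumptions of Theorem \ref{select}, the problem {\bf (GDP)} has a solution in $F(c)$ for every nonempty $\M\subseteq\mathcal P(X)\times\mathcal P(Y)$.
\end{corollary}
\begin{proof}
By Lemma \ref{norm} there is a maximizing sequence $(\phi_n,\psi_n)$ of normalized pairs. Let $(\phi,\psi)\in F(c)$ be the pair of upper limits given by Theorem \ref{select}. For each $(\mu,\nu)\in\M$, Fatou's lemma yields
$$\mu(\phi)+\nu(\psi)\ge\limsup_{n\in M}\big(\mu(\phi_n)+\nu(\psi_n)\big)\ge\lim_nR_\M(\phi_n,\psi_n)=v_{\max}(\M).$$
Thus $(\phi,\psi)$ is a solution.
\end{proof}

\begin{remark}
As in \cite[Theorem 1]{Ba}, more general objectives can be allowed. The proof applies to any functional $R$ on pairs of bounded Borel functions which is a nondecreasing function of $\phi\oplus\psi$ and is continuous along uniformly bounded decreasing sequences of pairs. These two conditions give the required Fatou inequality.
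\end{remark}

\section{Non-existence of solutions without the property $(S)$}\label{S3}

We now turn every Cantor diagonal into a counterexample.

\begin{theorem}\label{counter}
Let $X,Y$ be Polish spaces and let $c$ be a bounded Borel cost without the property $(S)$. There are nonempty compact convex sets $\mathcal A\subseteq\mathcal P(X)$ and $\mathcal B\subseteq\mathcal P(Y)$ such that, for $\M=\mathcal A\times\mathcal B$:

$(i)$ The problem {\bf (GDP)} has no solution in $F(c)$.

$(ii)$ Its value does not change if universally measurable admissible pairs are allowed. It is attained by such a pair if and only if a medial limit exists.
\end{theorem}
\begin{proof}
\emph{Step 1: a family of admissible pairs.} Let $D$ be a Cantor diagonal with constants $r<s$, and put $d(e)=c(x_e,y_e)$. By Fact 2, applied to the graph of $d$, we may shrink $D$ so that $d$ is continuous on it. For $e,e'\in D$ set
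$$k(e,e')=c(x_e,y_{e'})-d(e),\qquad \delta=\inf_{e\ne e'}k(e,e')\in[s-r,1],\qquad\eta=\delta/4.$$
Choose distinct $p,q\in D$ with $\theta:=k(p,q)\le3\delta/2$. Choose a Cantor set $Z\subseteq D\setminus\{p,q\}$, identify it with $\{-1,1\}^\N$, and put $T=Z\cup\{p,q\}$. The projections map $T$ homeomorphically onto compact subsets of $X$ and of $Y$. We use them to regard functions and measures on $T$ as living on either of these subsets.

Define $h$ on $T$ by $h(p)=\theta/2$, $h(q)=-\theta/2$ and $h=0$ on $Z$. Put $\bar\phi=d+h$ and $\bar\psi=-h$. Functions on $Z$ will be extended by $0$ at $p$ and $q$. For every $f:Z\to[-1,1]$,
$$(h+\eta f)(e)-(h+\eta f)(e')\le k(e,e')\qquad(e,e'\in T).$$
Indeed, there is equality if $e=e'$ or $(e,e')=(p,q)$, and the left side is negative if $(e,e')=(q,p)$. In the remaining cases it is at most $\theta/2+\eta\le\delta$. Consequently
\begin{equation}\label{pairs}
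\phi_f=\bar\phi+\eta f,\qquad\psi_f=\bar\psi-\eta f,
\end{equation}
extended by $-2$ outside the projections of $T$, form an admissible pair.

\smallskip
\emph{Step 2: the marginals.} Let
$$\mu_0=\tfrac23\delta_p+\tfrac13\delta_q,\qquad\nu_0=\tfrac13\delta_p+\tfrac23\delta_q,\qquad\alpha=\mu_0(\bar\phi),\qquad\beta=\nu_0(\bar\psi),$$
where $\delta_e$ is the Dirac mass at $e$. We have $\bar\phi\oplus\bar\psi=c$ at the three points $(x_p,y_p)$, $(x_p,y_q)$ and $(x_q,y_q)$. Averaging over them gives, for every admissible pair,
\begin{equation}\label{anchor}
\mu_0(\phi)+\nu_0(\psi)\le\alpha+\beta.
\end{equation}
Equality holds only if $(\phi,\psi)=(\bar\phi+t,\bar\psi-t)$ on $\{p,q\}$ for some constant $t$.

Let $f_n(z)=z_n$ be the coordinate functions on $Z$, and define
\begin{align*}
\mathcal A&=\{\mu\in\mathcal P(T):\ \mu(\bar\phi+\eta f_n)\ge\alpha-2^{-n}\text{ for all }n\},\\
\mathcal B&=\{\nu\in\mathcal P(T):\ \nu(\bar\psi-\eta f_n)\ge\beta-2^{-n}\text{ for all }n\}.
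\end{align*}
The integrands are continuous on $T$, so these sets are compact and convex. They contain $\mu_0$ and $\nu_0$ respectively. Since $R_\M(\phi_{f_n},\psi_{f_n})\ge\alpha+\beta-2^{1-n}$, inequality \eqref{anchor} shows that the value of {\bf (GDP)} is $\alpha+\beta$. This holds for Borel pairs and for universally measurable pairs alike.

\smallskip
\emph{Step 3: the constraints on a solution.} Let $(\phi,\psi)$ be a universally measurable solution. Equality holds in \eqref{anchor}, so we may assume that $(\phi,\psi)=(\bar\phi,\bar\psi)$ on $\{p,q\}$. The pairs $(\mu,\nu_0)$ and $(\mu_0,\nu)$ then give $\mu(\phi)\ge\alpha$ for $\mu\in\mathcal A$ and $\nu(\psi)\ge\beta$ for $\nu\in\mathcal B$.

Write $\phi=\bar\phi+\eta f$ and $\psi=\bar\psi-\eta g$ on $T$. The functions $f,g$ vanish at $p$ and $q$, and admissibility at the points of $Z$ gives $f\le g$. We claim that for all $\rho\in\mathcal P(Z)$ and $t\in\R$,
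\begin{align}
\rho(f_n)\ge t-2^{-n}\text{ for all }n\quad&\Longrightarrow\quad\rho(f)\ge t,\label{low}\\
\rho(f_n)\le t+2^{-n}\text{ for all }n\quad&\Longrightarrow\quad\rho(g)\le t.\label{up}
\end{align}
We have $\bar\phi(p)-\bar\phi(q)=c(x_p,y_q)-d(q)>0$, so $\alpha$ lies strictly between $\bar\phi(q)$ and $\bar\phi(p)$. Hence, for small $\tau\in(0,1)$, there is a probability $\sigma$ on $\{p,q\}$ such that $\mu=\tau\rho+(1-\tau)\sigma$ satisfies $\mu(\bar\phi)=\alpha-\tau\eta t$. Under the hypothesis of \eqref{low},
$$\mu(\bar\phi+\eta f_n)=\alpha+\tau\eta(\rho(f_n)-t)\ge\alpha-2^{-n}.$$
Thus $\mu\in\mathcal A$, and $\alpha\le\mu(\phi)=\alpha+\tau\eta(\rho(f)-t)$. This proves \eqref{low}.

Likewise $\beta$ lies strictly between $\bar\psi(p)$ and $\bar\psi(q)$, so there is a measure $\nu$ of the same form with $\nu(\bar\psi)=\beta+\tau\eta t$. Under the hypothesis of \eqref{up} it belongs to $\mathcal B$, and $\beta\le\nu(\psi)=\beta+\tau\eta(t-\rho(g))$. This proves \eqref{up}.

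\smallskip
\emph{Step 4: a solution is a generalized limit.} Taking $\rho=\frac12(\delta_z+\delta_{-z})$ and $t=0$, we get
$$0\le f(z)+f(-z)\le g(z)+g(-z)\le0.$$
So $f=g$, and $f$ is odd. Let $b(\rho)=(\rho(f_n))_n$ be the barycenter of $\rho$. If $b(\rho)=b(\rho')$, the average of $\rho$ and of the image of $\rho'$ under $z\mapsto-z$ has barycenter $0$. By \eqref{low}, \eqref{up} and oddness, $\rho(f)=\rho'(f)$.

Every $u\in[-1,1]^\N$ is the barycenter of a unique product probability $\rho_u$ on $Z$. The formula
$$m(b(\rho))=\rho(f)$$
therefore defines an affine function $m$ on $[-1,1]^\N$, with $m(0)=0$ and $m=f$ on $Z$. It extends to a linear functional on $\ell^\infty$. By \eqref{low} with $t=0$, this functional is positive. By \eqref{low} and \eqref{up}, $m(1_\N)=1$ and $m(2^{-n}1_{\{n\}})=0$ for each $n$. It follows that $\liminf\le m\le\limsup$.

\smallskip
\emph{Step 5: proof of $(i)$.} We use the classical fact that a generalized limit cannot be Borel, and recall its proof. Suppose that $f$ is Borel. It is invariant under finite changes of coordinates, so it is constant on a comeager set. Since $f$ is odd, the constant is $0$.

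For $\omega\in\{1,2,3\}^\N$ and $i=1,2,3$, let $z^i(\omega)\in Z$ have $n$-th coordinate $1$ exactly when $\omega_n=i$. The maps $z^i$ are continuous and open, so preimages of comeager sets are comeager. Hence some $\omega$ satisfies $f(z^i(\omega))=0$ for all three values of $i$. But $\sum_iz^i(\omega)=-1_\N$, so $\sum_if(z^i(\omega))=-1$, a contradiction.

\smallskip
\emph{Step 6: proof of $(ii)$.} Suppose that a universally measurable solution exists, and let $f,m$ be as above. Given $\lambda\in\mathcal P([-1,1]^\N)$, put $\rho=\int\rho_u\,d\lambda(u)$. Choose bounded Borel functions $f'\le f\le f''$ with $\rho(f')=\rho(f'')$. The Borel functions $u\mapsto\rho_u(f')$ and $u\mapsto\rho_u(f'')$ enclose $m$, and both have $\lambda$-integral $\rho(f)$. So $m$ is $\lambda$-measurable and $\int m\,d\lambda=m(b(\rho))$. As $b(\rho)=(\int u_n\,d\lambda)_n$, the functional $m$ is a medial limit.

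Conversely, let $m$ be a medial limit and let $f$ be its restriction to $Z$. The pair \eqref{pairs} is admissible and universally measurable. For $\mu\in\mathcal A$ we have $\mu(\phi_f)=m\big((\mu(\phi_{f_n}))_n\big)\ge\alpha$. Similarly $\nu(\psi_f)\ge\beta$ for $\nu\in\mathcal B$. So this pair is a solution.
\end{proof}

\begin{corollary}\label{dicho}
Let $X,Y$ be Polish spaces and let $c$ be a bounded Borel cost. The following assertions are equivalent.

$(i)$ $c$ has the property $(S)$.

$(ii)$ Every uniformly bounded sequence in $F(c)$ has a subsequence whose pair of upper limits belongs to $F(c)$.

$(iii)$ {\bf (GDP)} has a Borel solution for every nonempty family $\M$.

$(iv)$ {\bf (GDP)} has a Borel solution whenever $\M$ is a product of two nonempty compact convex sets.
\end{corollary}
\begin{proof}
Theorem \ref{select} is $(i)\Rightarrow(ii)$, and the proof of Corollary \ref{exist} gives $(ii)\Rightarrow(iii)$. The implication $(iii)\Rightarrow(iv)$ is trivial, and $(iv)\Rightarrow(i)$ follows from Theorem \ref{counter}.
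\end{proof}

\section{Duality between {\bf (GDP)} and {\bf (KP)}}\label{S4}

The inequality $v_{\max}(\M)\le\inf_\M v_{\min}$ always holds. We now ask when it is an equality for all convex families, with no compactness, measurability or domination assumed of $\M$.

Recall that $c$ is of the first Baire class if it is a pointwise limit of a sequence of continuous functions. The sets $\{c\le r\}$ and $\{c\ge s\}$ are then $G_\delta$. Bounded semicontinuous costs are of this class.

Let $\mathcal I$ be a $\sigma$-ideal of subsets of $X\times Y$ and let $E\notin\mathcal I$. The \emph{kernel} of $E$ is what remains after removing all relatively open subsets of $E$ which belong to $\mathcal I$. By the Lindel\"of property, the removed part belongs to $\mathcal I$. So the kernel is nonempty and closed in $E$, and none of its nonempty relatively open subsets belongs to $\mathcal I$.

\begin{lemma}\label{dense}
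Let $c$ be of the first Baire class, let $r<s$, and let $K$ be a nonempty subset of $\{c\le r\}$. Suppose that $\pi_X(U)\times\pi_Y(U')$ meets $\{c\ge s\}$ for all nonempty relatively open $U,U'\subseteq K$. Then $c$ has a Cantor diagonal.
\end{lemma}
\begin{proof}
The closure $P$ of $K$ in the $G_\delta$ set $\{c\le r\}$ is Polish. The set $G=\{(e,e')\in P\times P:c(x_e,y_{e'})\ge s\}$ is $G_\delta$, and it is dense by assumption. It contains no point $(e,e)$, so $P$ has no isolated point. Mycielski's theorem gives a Cantor diagonal.
\end{proof}

\begin{proposition}\label{count}
Let $c$ be a bounded cost of the first Baire class with the property $(S)$. For every bounded function $\psi:Y\to\R$, measurable or not, there is a countable set $Y_0\subseteq Y$ such that
$$\psi^{\bar c}(x)=\inf_{y\in Y_0}\{c(x,y)-\psi(y)\}\qquad\text{for all }x\in X.$$
In particular $\psi^{\bar c}$ is Borel. The same holds for the transforms $\phi^c$.
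\end{proposition}
\begin{proof}
Fix rationals $b$ and $r<s$. Put $B=\{\psi>b\}$ and $E=\{c\le r\}\cap(X\times B)$. Let $\mathcal I$ be the $\sigma$-ideal generated by the sets $\{x:c(x,y)<s\}\times Y$ with $y\in B$.

Suppose that $E\notin\mathcal I$, and let $U,U'$ be nonempty relatively open subsets of its kernel. Pick $y\in\pi_Y(U')\subseteq B$. Since $U\notin\mathcal I$, some $x\in\pi_X(U)$ satisfies $c(x,y)\ge s$. Lemma \ref{dense} then contradicts $(S)$.

Hence $E\in\mathcal I$. This gives a countable set $Y_{b,r,s}\subseteq B$ with the following property. Whenever $c(x,y)\le r$ and $\psi(y)>b$, some $y'\in Y_{b,r,s}$ satisfies $c(x,y')<s$, and so $c(x,y')-\psi(y')<s-b$. For given $(x,y)$, the rationals can be chosen with $s-b$ arbitrarily close to $c(x,y)-\psi(y)$. The union $Y_0$ of the sets $Y_{b,r,s}$ is therefore as required. The last assertion follows by symmetry.
\end{proof}

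\begin{theorem}\label{dual}
Let $X,Y$ be Polish spaces and let $c$ be a bounded cost of the first Baire class. The following assertions are equivalent.

$(i)$ $c$ has the property $(S)$.

$(ii)$ The transforms $\phi^c$ and $\psi^{\bar c}$ are Borel for all bounded functions $\phi$ and $\psi$.

$(iii)$ For every nonempty convex $\M\subseteq\mathcal P(X)\times\mathcal P(Y)$,
$$v_{\max}(\M)=\inf_{(\mu,\nu)\in\M}v_{\min}(\mu,\nu).$$
\end{theorem}
\begin{proof}
Suppose first that $D$ is a Cantor diagonal with constants $r<s$. We show that $(ii)$ and $(iii)$ both fail.

Take a non-Borel set $N\subseteq D$, and let $\psi=0$ on $\pi_Y(N)$ and $\psi=-1$ elsewhere. Then $\psi^{\bar c}(x_e)\le r$ for $e\in N$, while $\psi^{\bar c}(x_e)\ge s$ for $e\in D\setminus N$. So $(ii)$ fails.

For $(iii)$ we adapt a standard example from testing theory (see \cite[Example 1.3]{LRR}). Let $\lambda$ be a nonatomic probability on $D$, with first marginal $\mu$. Let $\M$ consist of the pairs $(\mu,\nu)$ with $\nu$ finitely supported in $\pi_Y(D)$. Every plan between $\mu$ and such a $\nu$ is concentrated on points $(x_e,y_{e'})$ with $e\ne e'$, so $v_{\min}(\mu,\nu)\ge s$. On the other hand, for $(\phi,\psi)\in F(c)$,
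$$R_\M(\phi,\psi)=\mu(\phi)+\inf_{e\in D}\psi(y_e)\le\int\phi\oplus\psi\,d\lambda\le r.$$

The implication $(i)\Rightarrow(ii)$ is Proposition \ref{count}. It remains to prove $(i)\Rightarrow(iii)$. Put $\kappa=\inf_\M v_{\min}$.

\smallskip
\emph{Step 1: one potential for each measure.} Let $i=(J,n)$, where $J\subseteq\M$ is finite and nonempty and $n\ge1$. There is a normalized pair $(\phi_i,\psi_i)\in F(c)$ such that $\mu(\phi_i)+\nu(\psi_i)>\kappa-1/n$ for all $(\mu,\nu)\in J$. Otherwise, by Lemma \ref{norm}, the convex set
$$\big\{(\mu(\phi)+\nu(\psi))_{(\mu,\nu)\in J}:(\phi,\psi)\in F(c)\big\}\subseteq\R^J$$
would miss $(\kappa-1/n,\infty)^J$. Separating these two sets, we would obtain a convex combination of the elements of $J$ whose dual value is at most $\kappa-1/n$. This combination belongs to $\M$, contradicting Kellerer's duality.

Direct the indices $i$ by increasing $J$ and $n$, and fix an ultrafilter containing all tails. For each $\mu\in\mathcal P(X)$, let $\phi_\mu:X\to[0,1]$ be a Borel version of the weak$^*$ limit of $(\phi_i)$ in $L^\infty(\mu)$ along this ultrafilter. Define $\psi_\nu:Y\to[-1,0]$ in the same way. Then
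\begin{align}
&\mu(\phi_\mu)+\nu(\psi_\nu)\ge\kappa&&\text{for all }(\mu,\nu)\in\M,\label{val}\\
&\phi_\mu\oplus\psi_\nu\le c\quad\mu\otimes\nu\text{-a.e.}&&\text{for all }\mu\in\mathcal P(X),\ \nu\in\mathcal P(Y).\label{ae}
\end{align}
To get \eqref{ae}, integrate $\phi_i\oplus\psi_i\le c$ against a nonnegative function in $L^1(\mu\otimes\nu)$ and pass to the limit using Fubini's theorem.

\smallskip
\emph{Step 2: covering the sublevel sets.} Fix rationals $a,b,r$ with $r<s:=a+b$. Call an analytic set $N\subseteq X$ \emph{$a$-negligible} if $\mu(N\cap\{\phi_\mu\ge a\})=0$ for every $\mu\in\mathcal P(X)$. Define $b$-negligible subsets of $Y$ likewise, using the functions $\psi_\nu$. Let $\mathcal I$ be the $\sigma$-ideal of sets contained in $(N\times Y)\cup(X\times N')$ for some $a$-negligible $N$ and some $b$-negligible $N'$.

Suppose that $\{c\le r\}\notin\mathcal I$, and let $U,U'$ be nonempty relatively open subsets of its kernel. They are Borel and do not belong to $\mathcal I$. So the analytic set $\pi_X(U)$ is not $a$-negligible, and $\pi_Y(U')$ is not $b$-negligible. There are thus $\mu$ and $\nu$ for which
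$$\big(\pi_X(U)\cap\{\phi_\mu\ge a\}\big)\times\big(\pi_Y(U')\cap\{\psi_\nu\ge b\}\big)$$
has positive $\mu\otimes\nu$-measure. By \eqref{ae} this set meets $\{c\ge s\}$, and Lemma \ref{dense} contradicts $(S)$. Hence
\begin{equation}\label{cover}
\{c\le r\}\subseteq(N_{a,b,r}\times Y)\cup(X\times N'_{a,b,r})
\end{equation}
for some $a$-negligible set $N_{a,b,r}$ and some $b$-negligible set $N'_{a,b,r}$.

\smallskip
\emph{Step 3: gluing.} Put $A_a=X\setminus\bigcup_{b,r}N_{a,b,r}$ and $B_b=Y\setminus\bigcup_{a,r}N'_{a,b,r}$, and define
\begin{align*}
\phi(x)&=\sup\big(\{0\}\cup\{a\in\Q\cap[0,1]:x\in A_a\}\big),\\
\psi(y)&=\sup\big(\{-1\}\cup\{b\in\Q\cap[-1,0]:y\in B_b\}\big).
\end{align*}
The complement of $A_a$ is $a$-negligible, so $\phi\ge\phi_\mu$ holds $\mu$-a.e. for every $\mu$. Similarly $\psi\ge\psi_\nu$ holds $\nu$-a.e. for every $\nu$.

Suppose that $\phi(x)+\psi(y)>c(x,y)$. Since $c\ge0$, we have $\phi(x)>0$ and $\psi(y)>-1$. So there are rationals $a,b,r$ with $x\in A_a$, $y\in B_b$ and $c(x,y)\le r<a+b$. This contradicts \eqref{cover}. Thus $(\phi,\psi)$ is admissible.

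Finally let $\phi^*=\psi^{\bar c}$ and $\psi^*=(\phi^*)^c$. Then $\phi^*\ge\phi$ and $\psi^*\ge\psi$, and $(\phi^*,\psi^*)\in F(c)$ by Proposition \ref{count}. By \eqref{val}, $R_\M(\phi^*,\psi^*)\ge\kappa$.
\end{proof}

Unlike Corollary \ref{dicho}, this theorem needs its assumption on the Baire class.

\begin{example}\label{second}
There is a cost $c:\R\times\R\to\{0,1\}$ of the second Baire class which has the property $(S)$, but for which assertions $(ii)$ and $(iii)$ of Theorem \ref{dual} fail.
\end{example}
\begin{proof}
W. Kubi\'s and B. Vejnar \cite{KV} constructed countably many continuous real functions whose graphs and inverse graphs cover $W\times W$ for some uncountable $W\subseteq\R$. Let $G$ be the union of these graphs and inverse graphs. It is an $F_\sigma$ set, so $c=1_G$ is of the second Baire class. By Fubini's theorem, $G$ is null for every product of two nonatomic measures. If $c$ had a Cantor diagonal, the product of the marginals of a nonatomic probability on it would be concentrated on $G$. So $(S)$ holds.

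No pair in $F(c)$ satisfies $\phi\oplus\psi\ge1$ on $W\times W$. Indeed, equality would hold there, so $\phi$ and $\psi$ would be constant on $W$, with values $a$ and $1-a$. The Borel sets $\{\phi=a\}$ and $\{\psi=1-a\}$ would be uncountable and would therefore carry nonatomic probabilities. Yet their product would lie in $G$.

The admissible pair $(1_W,1_W-1)$ lies below an admissible pair of $c$-transforms. These cannot both be Borel, so $(ii)$ fails. Now let $\M$ consist of all pairs of finitely supported probabilities on $W$. Then $v_{\min}=1$ on $\M$. The supremum $v_{\max}(\M)$ is attained by Corollary \ref{exist}, so it is less than $1$.
\end{proof}

\section{Some special cases}\label{S5}

The following criterion shows how much weaker $(S)$ is than $(H)$.

\begin{proposition}\label{crit}
Let $c$ be a bounded Borel cost. Suppose that the functions $c(\cdot,y)$, $y\in Y$, are upper semicontinuous for some topology on $X$ which has no uncountable discrete subspace, for instance the given Polish topology. Then $c$ has the property $(S)$.
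\end{proposition}
\begin{proof}
If $D$ satisfies \eqref{diag} and $e\in D$, the open set $\{x:c(x,y_e)<s\}$ meets $\pi_X(D)$ exactly in $x_e$. So $\pi_X(D)$ would be an uncountable discrete subspace.
\end{proof}

\begin{example}
$(a)$ The cost $1_{\{x\not\le y\}}$ on $\R^n\times\R^n$, for the coordinatewise order, has the property $(S)$ exactly when $n=1$. On the line, the inequalities $x\le y<x'\le y'<x$ are incompatible. For $n\ge2$, any Cantor set $C$ of pairwise incomparable points gives the Cantor diagonal $\{(x,x):x\in C\}$.

$(b)$ The cost $1_{\{x\ne y\}}$ on an uncountable Polish space does not have $(S)$. Its normalized admissible pairs lie below the admissible pairs $(\phi,-\phi)$ with $0\le\phi\le1$. So Theorem \ref{counter} gives two compact convex hypotheses with no Borel minimax test. Non-attainment in the absence of a dominating measure was suspected in \cite{LRR}.
\end{example}

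\paragraph{\bf Continuous costs under the Sorgenfrey topology} Let $\R^n_\ell$ denote $\R^n$ with the topology generated by the boxes $\prod_i[a_i,b_i)$. A continuous function $f$ on $\R^n_\ell$ satisfies $f(x)=\lim_kf(\lceil kx\rceil/k)$, with coordinatewise rounding, so it is Borel in the usual sense. The Baire sets of $\R^n_\ell$ are therefore the usual Borel sets. Since $\R^n_\ell$ has a countable dense subset, every continuous pseudometric on it is separable. Thus $\mathcal P(\R^n)$ is exactly the set of separable Baire probabilities on $\R^n_\ell$, and we are in the setting of \cite{Ba}.

\begin{corollary}\label{sorg}
Let $n,p\ge1$.

$(i)$ If $\min(n,p)=1$, then {\bf (GDP)} has a Baire measurable solution for every $c\in C_b(\R^n_\ell\times\R^p_\ell)$ and every nonempty family of pairs of Baire probabilities.

$(ii)$ If $\min(n,p)\ge2$, there are a continuous cost $c:\R^n_\ell\times\R^p_\ell\to\{0,1\}$ and a family of pairs of separable Baire probabilities for which {\bf (GDP)} has no Baire measurable solution, although its value is approached by admissible pairs in $C_b(\R^n_\ell)\times C_b(\R^p_\ell)$.
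\end{corollary}
\begin{proof}
The Sorgenfrey line is hereditarily Lindel\"of, so it has no uncountable discrete subspace. Part $(i)$ follows from Proposition \ref{crit} and Corollary \ref{exist}.

For $(ii)$, associate to a point $x$ the possibly empty interval $I_x=[-x_2,x_1]$. Let $c(x,y)=0$ if $I_x\cap I_y\ne\emptyset$, and $c(x,y)=1$ otherwise. The set
$$\{c=0\}=\{(x,y):\max(-x_2,-y_2)\le\min(x_1,y_1)\}$$
is closed in the usual topology and is stable under increasing any coordinate. It is therefore closed and open in the Sorgenfrey topology, so $c$ is continuous. As $t$ ranges over a Cantor subset of $\R$, the points $\big((t,-t,0,\dots,0),(t,-t,0,\dots,0)\big)$ form a Cantor diagonal. Theorem \ref{counter} gives a family with no Baire measurable solution.

In the proof of that theorem we now have $d=0$ and $\delta=\theta=1$. View $T$ as a compact set of parameters $t$, and extend $h+\eta f_j$ to a continuous function $u_j:\R\to[-\frac12,\frac12]$. Put
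$$\phi_j(x)=\min_{I_x}u_j,\qquad\psi_j(y)=-\max_{I_y}u_j,$$
with the value $0$ when the interval is empty. These pairs are admissible. They are Sorgenfrey continuous, because $\{x:I_x\ne\emptyset\}$ is closed and open for that topology. They agree with $(\phi_{f_j},\psi_{f_j})$ on the projections of $T$, so they form a maximizing sequence.
\end{proof}

\end{document}
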